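# One, Two or Infinitely Many: The Sharp Bound on the Total Rank Utility of Independent Predictors in a Quantile Slice

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quantile-adaptive screening retains a predictor when its ranks are sufficiently correlated with the event that the response falls in a quantile slice. For independent continuous predictors, we find the supremum of the sum of these squared correlations, over all responses and all dimensions, for every slice probability $\varepsilon$. For $\varepsilon\le1/2$ there are three regimes. One predictor is extremal when $\varepsilon\ge\varepsilon_1\approx0.2428$. Two equally weighted predictors are extremal between $\varepsilon_*\approx0.1486$ and $\varepsilon_1$. The Gaussian limit of infinitely many is extremal below $\varepsilon_*$. Underlying this is the exact worst-case expected shortfall, at every level, of a weighted sum of independent uniform variables with given variance. As an application, for independent predictors and a fixed slice, the adaptive threshold of Yuan, Chen, Qiu and Huang has the sure screening property only up to an explicit multiple of $n/\log p$ active variables. The multiple is optimal for a top slice with $\varepsilon\le\varepsilon_*$ when $\log n\ll\log p\ll n$.

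**Keywords:** variable screening; quantile slicing; sums of uniform variables; expected shortfall; level-1 inequality

## 1. Introduction

Marginal screening, introduced by Fan and Lv (2008) [1], retains the predictors whose individual association with the response is large. He et al. (2013) let the retained set depend on the quantile level, and Xie et al. (2020) let it depend on the class of a categorical response [2,3]. Yuan et al. (2023) combined these ideas: they cut the response into quantile slices and test each slice against the rest with a rank statistic [4]. Their theory assumes no regression model and allows $o(n)$ active variables per slice.

Any sure screening theorem needs every active variable to have a large marginal utility. Independent predictors cannot all have one, because the sum of their utilities is bounded. A sum of this kind also controls the size of the retained set, as in Fan and Song (2010) [5]. Its largest possible value therefore limits any strengthening of the results in [4]. Geometrically, the problem is to find how far the centroid of a subset of the solid cube, of given volume, can lie from the center.

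On the discrete cube, this is the level-1 problem of Talagrand (1996) and Chang (2002) [6,7]. The closest result that we know is due to Yu [8], who proved that the Gaussian limit is extremal for random signs at sufficiently small densities. His explicit threshold lies beyond $10^6$ standard deviations. At intermediate densities he gives upper bounds, and exact values are known at $1/2$ and $1/4$.

For uniform variables, the Khinchin inequality of Latała and Oleszkiewicz (1995) settles the volume $1/2$ [9]. The Gaussian comparisons of Baernstein and Culverhouse (2002) and Eskenazis et al. (2018) apply to $(|x|-t)_+^2$, but not to the function $(|x|-t)_+$ needed here [10,11]. Barthe and Koldobsky (2003) found the extremal tail probabilities at small thresholds [12]. He, Tkocz and Wyczesany (2023) bounded the tail by $1.345\ldots$ times the Gaussian tail, and conjectured that the factor can be removed beyond $1.806\ldots$ standard deviations [13].

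Here we solve the problem for the solid cube at every volume. With $K$ equal slices, the extremal response uses one predictor for $K=2,3,4$, two for $K=5,6$, and a number tending to infinity for $K\ge7$. We also prove the integrated form of the conjecture in [13] on its exact range, which begins at about $1.078$ standard deviations. We do not prove the tail conjecture itself.

Section 2 states the sharp bounds, and Section 3 applies them to sure screening. Section 4 tabulates the constants, and Section 5 concludes. The proofs are in Appendix A.

## 2. Total Screening Utility

### 2.1. The One-versus-Rest Utility

Let $Y$ be a continuous response and $X_1,\dots,X_p$ the predictors. The dependence of $Y$ on the predictors is arbitrary. We impose one condition.

**(C)** The predictors are independent, with continuous distribution functions $F_1,\dots,F_p$.

Let $G_k$ be the interval between two quantiles of $Y$, with $p_k=\Pr(Y\in G_k)\in(0,1)$. Let $F_{jk}$ be the distribution function of $X_j$ given $Y\in G_k$. For sample size $n$, the utility in Equation (4) of [4] is

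$$v_{jk}=12(n+1)\frac{p_k}{1-p_k}\Big(\int F_{jk}\,dF_j-\frac12\Big)^2 .$$

Under (C), the variables $U_j=2F_j(X_j)-1$ are independent and uniform on $[-1,1]$. Since $\int F_{jk}\,dF_j=1-\mathbb E\{F_j(X_j)\mid Y\in G_k\}$,

$$v_{jk}=\frac{3(n+1)}{p_k(1-p_k)}\big[\mathbb E\{U_jI(Y\in G_k)\}\big]^2=(n+1)\operatorname{Corr}^2\{U_j,I(Y\in G_k)\}. \tag{1}$$

### 2.2. An Extremal Problem for Sums of Uniform Variables

Let $\mathcal S$ be the class of finite sums

$$S=\sum_{i=1}^N a_iU_i,\qquad a_1\ge\dots\ge a_N>0,\qquad \sum_i a_i^2=3,$$

so that $\operatorname{Var}S=1$. Write $q_S(\varepsilon)$ for the upper $\varepsilon$-quantile of $S$, and define

$$L_S(t)=\mathbb E(S-t)_+,\qquad M_S(\varepsilon)=\int_0^\varepsilon q_S(x)\,dx .$$

The function $M_S$ is concave, and $M_S(\varepsilon)/\varepsilon$ is the expected shortfall. We use the standard duality

$$M_S(\varepsilon)=\min_t\{\varepsilon t+L_S(t)\},\qquad L_S(t)=\max_{0\le\varepsilon\le1/2}\{M_S(\varepsilon)-\varepsilon t\}\quad(t\ge0), \tag{2}$$

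in which the minimum is attained at $t=q_S(\varepsilon)$.

Put $T_N=\sqrt{3/N}\,(U_1+\dots+U_N)$. Let $Z$ be standard normal, with density $\phi$, tail $\bar\Phi$ and upper quantile $z_\varepsilon$. The subscripts $1,2,Z$ on $L$ and $M$ refer to $T_1,T_2,Z$. For $0<\varepsilon\le1/2$,

$$M_1(\varepsilon)=\sqrt3\,\varepsilon(1-\varepsilon),\qquad M_2(\varepsilon)=\sqrt6\,\varepsilon-\frac4{\sqrt3}\,\varepsilon^{3/2},\qquad M_Z(\varepsilon)=\phi(z_\varepsilon).$$

Set $M=\max\{M_1,M_2,M_Z\}$ and $L=\max\{L_1,L_2,L_Z\}$.

**Lemma 1 (Three Regimes).** *Let $\varepsilon_1=\big(2-\sqrt{13-9\sqrt2}\big)^2/9\approx0.2428$. There is a unique root $\varepsilon_*\approx0.1486$ of $M_2=M_Z$ in $(\bar\Phi(1.05),\bar\Phi(1.04))$, and*

$$M=M_Z\text{ on }(0,\varepsilon_*],\qquad M=M_2\text{ on }[\varepsilon_*,\varepsilon_1],\qquad M=M_1\text{ on }[\varepsilon_1,1/2].$$

*For $t\ge0$, the equality $L(t)=L_Z(t)$ holds if and only if $t\ge t_*$, where $t_*\approx1.078$ is the root of $L_2=L_Z$ in $(1.07,1.08)$.*

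**Theorem 1 (Worst-Case Expected Shortfall).** *For every $0<\varepsilon\le1/2$,*

$$\sup_{S\in\mathcal S}M_S(\varepsilon)=M(\varepsilon).$$

**Corollary 1 (Exact Range of Gaussian Domination).** *For every $t\ge0$, $\sup_{S\in\mathcal S}L_S(t)=L(t)$. In particular, for $t\ge0$, the inequality $\mathbb E(S-t)_+\le\mathbb E(Z-t)_+$ holds for all $S\in\mathcal S$ if and only if $t\ge t_*$.*

Lemma 1 is proved in Appendix A.1. Theorem 1 and Corollary 1 are proved in Appendices A.2–A.4. Levels above $1/2$ follow from the symmetry $M_S(\varepsilon)=M_S(1-\varepsilon)$.

### 2.3. The Sharp Bound

Define

$$C(\varepsilon)=\frac{M(\min\{\varepsilon,1-\varepsilon\})^2}{\varepsilon(1-\varepsilon)},\qquad0<\varepsilon<1 .$$

**Theorem 2 (Total Utility).** *Under Condition (C), for every response, every slice and all $n,p$,*

$$\sum_{j=1}^p v_{jk}\le(n+1)\,C(p_k). \tag{3}$$

*No smaller constant works in all dimensions. Specifically, let $G_k$ be the top slice of $Y=U_1+\dots+U_N$, and put $\varepsilon=\min\{p_k,1-p_k\}$. Equality holds with $N=1$ if $\varepsilon\ge\varepsilon_1$, with $N=2$ if $\varepsilon_*\le\varepsilon\le\varepsilon_1$, and in the limit $N\to\infty$ if $\varepsilon\le\varepsilon_*$.*

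The proof is in Appendix A.5.

**Remark 1.** In particular, a measurable subset of $[0,1]^p$ of volume $\varepsilon\le1/2$ has its centroid within distance $M(\varepsilon)/(\sqrt{12}\,\varepsilon)$ of the center. This is the best bound that does not depend on $p$.

**Remark 2.** Condition (C) cannot simply be dropped, since repeating one informative predictor makes the left side of (3) arbitrarily large.

## 3. Limits of Sure Screening

Take an i.i.d. sample of size $n$, and let $R_{ij}$ be the rank of $X_{ij}$ among $X_{1j},\dots,X_{nj}$. The statistic $\hat v_{jk}$ of [4] is the empirical version of the middle expression in (1). It uses $2R_{ij}/(n+1)-1$ for $U_j$, sample quantiles for the ends of $G_k$, and the sample proportion for $p_k$. The adaptive procedure QA-SVS-AFD retains

$$\hat{\mathcal A}_k=\{j:\hat v_{jk}\ge\rho_p\},\qquad\text{where }\Pr(\chi_1^2\ge\rho_p)=1/p .$$

Let $\mathcal A_k$ be the set of predictors on which $\Pr(Y\in G_k\mid X_1,\dots,X_p)$ depends.

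**Theorem 3 (Sparsity Limit).** *Assume Condition (C). Fix the quantile levels of the slice and $0<\delta<1$. Let $n,p\to\infty$, allowing the joint law to vary, and put $s_*=C(p_k)\,n/(2\log p)$.*

*(i) For any response with $|\mathcal A_k|\ge(1+\delta)s_*$, we have $\Pr(\mathcal A_k\subset\hat{\mathcal A}_k)\to0$.*

*(ii) Suppose that $G_k$ is the top slice, $p_k\le\varepsilon_*$, $\log n=o(\log p)$ and $\log p=o(n)$. Put $s=\lfloor(1-\delta)s_*\rfloor$. Then the response $Y=U_1+\dots+U_s$ has $|\mathcal A_k|=s$ and $\Pr(\mathcal A_k\subset\hat{\mathcal A}_k)\to1$.*

The proof is in Appendix A.6.

**Remark 3.** The assumption $|\mathcal A_k|=o(n)$, together with separation of active from inactive utilities, therefore does not give the sure screening asserted in Corollary 2 of [4]. Take $\log p\sim n^{1/2}$, a fixed top slice, and $Y=U_1+\dots+U_s$ with $s\sim n^{3/4}$. The inactive utilities vanish and the active ones diverge, yet part (i) applies.

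Theorem 3 concerns this particular threshold rule. Its constant is claimed to be optimal only in the setting of part (ii).

## 4. Numerical Values

Table 1 evaluates the three candidates for $K$ equal slices.

**Table 1.** Total utility divided by $n+1$. The bold entry is $C(1/K)$.

| $K$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 10 |
|---|---|---|---|---|---|---|---|---|
| One predictor | **0.7500** | **0.6667** | **0.5625** | 0.4800 | 0.4167 | 0.3673 | 0.3281 | 0.2700 |
| Two predictors | 0.6667 | 0.6229 | 0.5588 | **0.5018** | **0.4540** | 0.4143 | 0.3810 | 0.3284 |
| Gaussian limit | 0.6366 | 0.5949 | 0.5386 | 0.4899 | 0.4495 | **0.4158** | **0.3874** | **0.3422** |

For comparison, Bessel's inequality gives the constant $1$. The usual level-1 argument gives $2\varepsilon\log(1/\varepsilon)/(1-\varepsilon)$, which is about $0.80$ at $K=5$ and $0.51$ at $K=10$. Integrating the tail bound of [13] gives about $0.61$ and $0.40$.

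## 5. Conclusions

For independent continuous predictors, the total rank utility of a quantile slice has an exact bound that depends only on the slice probability. Sums of three or more predictors never do better than the best of one predictor, two predictors and the Gaussian limit. The bound treats one slice at a time. We have not determined the sharp bound for the utility summed over all $K$ slices of a single response.

## Appendix A. Main Proofs

The proof separates sums with a large coefficient from sums without one, and treats the latter by Fourier analysis, as in Ball (1986) [14]. Its single-crossing comparison is in the spirit of Nazarov and Podkorytov (2000) [15]. The induction for large thresholds follows Bobkov et al. (2001) and its adaptation to uniform variables [16,13].

All decimal inequalities below come from evaluating the displayed functions at the stated points. Throughout, $U$ is uniform on $[-1,1]$, and $\varepsilon_0=\bar\Phi(1.04)$. To six places,

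$$\varepsilon_0=0.149170,\quad M_Z(\varepsilon_0)=0.232297,\quad M_2(\varepsilon_0)=0.232338,\quad L_Z(1.04)=0.077160. \tag{A1}$$

We use three classical facts about symmetric unimodal laws [17].

- They are closed under convolution.
- Each is the law of $RU$ for some $R\ge0$ independent of $U$.
- With unit variance, they satisfy Gauss's inequality $\Pr(|S|>t)\le1-t/\sqrt3$ for $0\le t\le2/\sqrt3$.

### Appendix A.1. Proof of Lemma 1

**Lemma A1.** *Let $S=Z$, or let $S\in\mathcal S$ have at least three terms. Then $\{t>0:\Pr(S>t)<\Pr(T_2>t)\}$ is an interval. Consequently, on $[0,1/2]$ the function $M_S-M_2$ starts at zero and is successively nondecreasing, strictly decreasing and nondecreasing, where a phase may be empty.*

**Proof.** Let $f$ be the density of $S$. We claim that the odd function $h=-f'$ is nonnegative and unimodal on $(0,\infty)$. For $Z$ it equals $t\phi(t)$. For a sum of two terms it is a multiple of the indicator of an interval.

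Adding an independent term $aU$ replaces $h$ by the continuous function $(2a)^{-1}\int_{|t-a|}^{t+a}h$. Its derivative has the sign of $h(t+a)-h(t-a)$. Let $m$ be a mode of $h$. This difference is nonnegative for $t<\max\{a,m-a\}$, nonpositive for $t>m+a$, and nonincreasing in between. The claim follows by induction.

Put $\Delta(t)=\Pr(S>t)-\Pr(T_2>t)$. Then $\Delta(0)=0$, $\Delta\ge0$ on $[\sqrt6,\infty)$, and $\Delta''=h-1/6$ on $(0,\sqrt6)$. If $\{\Delta<0\}$ were not an interval, $\Delta'$ would take the signs $-,+,-,+$ in that order on $(0,\sqrt6)$. Then $\Delta''$ would take the signs $+,-,+$, contradicting the unimodality of $h$.

Finally, $(M_S-M_2)'(\varepsilon)<0$ exactly when $\Delta(q_{T_2}(\varepsilon))<0$. $\square$

**Proof of Lemma 1.** The expression

$$\frac{M_1(\varepsilon)-M_2(\varepsilon)}{\sqrt3\,\varepsilon}=1-\sqrt2+\frac43\sqrt\varepsilon-\varepsilon$$

changes sign on $(0,1/2]$ only at $\varepsilon_1$, from negative to positive.

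At $\bar\Phi(1.05)$ we have $M_Z>0.22988>0.22976>M_2$. At $\varepsilon_0$ and at $1/2$ we have $M_Z<M_2$. Lemma A1 now gives the unique root $\varepsilon_*$, with $M_Z\ge M_2$ before it and $M_Z<M_2$ after it. This proves the description of $M$.

By Lemma A1, the derivative of $L_2-L_Z$ is negative exactly on an interval. The function is positive at $0$ and tends to $0$ at infinity. Using $L_2(t)=(\sqrt6-t)_+^3/36$, we find that it is positive at $1.07$ and negative at $1.08$. Hence it is positive on $[0,t_*)$ and nonpositive afterwards. For $t\ge1$ we have $\Pr(T_1>t)<\varepsilon_1$, so (2) gives $L_1(t)\le L_2(t)$. This proves the statement about $L$. $\square$

### Appendix A.2. Sums with a Large Coefficient

**Lemma A2.** *If $V\in\mathcal S$ has at most two terms, then $M_V\le\max\{M_1,M_2\}$ on $(0,1/2]$.*

**Proof.** Write $V=aU_1+bU_2$ with $a\ge b\ge0$ and $a^2+b^2=3$. Integrating the trapezoidal density gives

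$$M_V(\varepsilon)=\begin{cases}a\varepsilon(1-\varepsilon)+b^2/(12a),& b\le2\varepsilon a,\\[2pt] \varepsilon\big\{\sqrt{3+2ab}-\tfrac23\sqrt{8\varepsilon ab}\big\},& b\ge2\varepsilon a.\end{cases}$$

By continuity we may assume $\varepsilon<1/2$. Let $b$ increase from $0$ to $\sqrt{3/2}$. In the two ranges, the derivative has the sign of

$$\frac1{4a^2}+\frac1{12}-\varepsilon(1-\varepsilon)\qquad\text{and}\qquad(9-16\varepsilon)ab-24\varepsilon,$$

respectively. Both expressions increase with $b$. At $b=2\varepsilon a$ they equal $(1-4\varepsilon)(1-2\varepsilon)/6$ and $6\varepsilon(1-4\varepsilon)(5+4\varepsilon)/(1+4\varepsilon^2)$, which have the same sign. The derivative therefore never passes from positive to negative, and the maximum is at an endpoint. $\square$

For $S\in\mathcal S$ with at least two terms, put

$$a=a_1,\quad W=S-aU_1,\quad\sigma^2=1-\frac{a^2}3,\quad V=aU_1+\sqrt3\,\sigma U_2,\quad B(t)=\frac{\mathbb E(\sigma Z+a-t)_+^2}{4a}.$$

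**Lemma A3.** *We have $L_S(t)\le L_V(t)$ for $0\le t\le a$, and $L_S(t)\le B(t)$ for $t\ge a$.*

**Proof.** Let $\chi$ be even and continuously differentiable. If $\chi'$ is concave on $[0,\infty)$, then $\chi(\sqrt y)$ is concave in $y$. Apply Jensen's inequality to $R^2$ in the representation $RU$. It shows that the uniform law maximizes $\mathbb E\chi$ among symmetric unimodal laws of given variance. If $\chi'$ is convex on $[0,\infty)$, the uniform law is the minimizer.

For $0\le t\le a$, take $\chi(x)=L_{aU}(t-x)+L_{aU}(t+x)$. For $x>0$,

$$2a\chi''(x)=I(x<a+t)+I(x<a-t),$$

which is nonincreasing. Applying the first comparison to $W$ gives $L_S(t)\le L_V(t)$.

For $t\ge a$, put $c=t-a$. Integration over $U_1$ gives $L_S(t)\le\mathbb E(W-c)_+^2/(4a)$. It remains to show that $\mathbb E(W-c)_+^2\le\mathbb E(\sigma Z-c)_+^2$. This is known [10,11], and we include the argument.

Let $W'$ be symmetric unimodal, possibly zero. The even part of $x\mapsto\mathbb E(W'+x-c)_+^2$ has second derivative $\Pr(W'>c-x)+\Pr(W'>c+x)$, which is nondecreasing for $x>0$. By the second comparison, we may replace the terms of $W$ one at a time by normal variables of equal variance without decreasing the expectation. $\square$

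**Lemma A4.** *If $1\le a<\sqrt3$, then $B(t)\le L_Z(t)$ for all $t\ge t_0=\max\{a,1.04\}$.*

**Proof.** We first check the point $t_0$. Suppose that $a\ge1.04$. Then $B(a)=1/(8a)-a/24$, and

$$\frac d{da}\,\frac{L_Z(a)-1/(8a)+a/24}{a}=\frac{1/4-a\phi(a)}{a^3}>0 .$$

At $a=1.04$ we have $B(a)<0.07686<L_Z(a)$. Hence $B(a)\le L_Z(a)$ for all $a\ge1.04$.

Suppose instead that $a=1.04-c$ with $0\le c\le0.04$. Concavity gives $\sigma\ge0.7996+0.42c$. The function $z\mapsto\mathbb E(Z-z)_+^2$ has second derivative at most $1$ for $z\ge0$. Therefore

$$8aB(1.04)\le\sigma^2-2\sqrt{2/\pi}\,\sigma c+c^2\le0.6395-0.582c<0.617a<8aL_Z(1.04).$$

To pass to $t>t_0$, use the operator $\mathcal Du=u''+tu'-u$, for which $\mathcal DL_Z=0$. Put $z=(t-a)/\sigma\ge0$ and $m_j=\mathbb E\{(Z-z)^jI(Z>z)\}$. Since $zm_1=m_0-m_2$,

$$4a\,\mathcal DB=\tfrac23a^2m_0-2a\sigma m_1+\sigma^2m_2. \tag{A2}$$

Given $Z>z$, the variable $Z-z$ has density proportional to $e^{-zx-x^2/2}$ on $x>0$. Its mean equals that of $\lambda|Z|$ for some $0<\lambda\le1$. The logarithm of the ratio of the two densities is convex. As their masses and means agree, their difference either vanishes or has the sign pattern $+,-,+$. The conditional second moment is therefore at least $\lambda^2$.

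This gives $m_0m_2\ge(\pi/2)m_1^2\ge\frac32m_1^2$, so (A2) is nonnegative. Hence $B-L_Z$ has no positive local maximum in $(t_0,\infty)$, because $\mathcal D(B-L_Z)$ would be negative there. The function is nonpositive at $t_0$ and tends to zero, so it is nonpositive throughout. $\square$

### Appendix A.3. Sums without a Large Coefficient

In this subsection $a=a_1\le1$. Put $\alpha_i=a_i^2/3$ and $\kappa=\sum_i\alpha_i^2$, so that $\sum_i\alpha_i=1$ and $\kappa\le\alpha_1\le1/3$.

Split the characteristic function $\psi(\xi)=\prod_i\sin(a_i\xi)/(a_i\xi)$ into $\psi_0=\psi\,I(\xi\le\pi/a)$ and $\psi_1=\psi-\psi_0$. The identity $|x|=\frac2\pi\int_0^\infty(1-\cos x\xi)\,\xi^{-2}d\xi$ gives

$$L_S(t)-L_Z(t)=\frac1\pi\int_0^\infty\cos(t\xi)\,\frac{e^{-\xi^2/2}-\psi_0(\xi)-\psi_1(\xi)}{\xi^2}\,d\xi. \tag{A3}$$

For $0\le w<\pi^2/3$, define $g$ and $r$ by

$$g(w)=-\log\frac{\sin\sqrt{3w}}{\sqrt{3w}}-\frac w2=\sum_{j\ge2}\frac{\zeta(2j)}j\Big(\frac{3w}{\pi^2}\Big)^j=\frac{w^2}{20}\,r(w).$$

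Set $g=r=\infty$ for larger $w$. Then $\psi_0(\xi)=\exp\{-\xi^2/2-\sum_ig(\alpha_i\xi^2)\}$.

The coefficients of $r(w)=\sum_{j\ge0}r_jw^j$ are positive and log-convex, with $r_0=1$ and $r_1=4/21$. Thus

$$r(w)\ge(1-4w/21)^{-1}\qquad(0\le w<\pi^2/3). \tag{A4}$$

Euler's product for the sine and the inequality $(1-x)e^x\ge1-x^2$ on $[0,1]$ give $1-e^{-g(w)}\le w^2/10$. This bound is trivial for $w\ge\pi^2/3$. Consequently,

$$0\le e^{-\xi^2/2}-\psi_0(\xi)\le\frac\kappa{10}\,\xi^4e^{-\xi^2/2}. \tag{A5}$$

**Lemma A5.** *Let $w>0$, $u\ge3w^2/20$ and $\ell=1+4w/21$. Then $1-e^{-ur(w)}\ge u(\ell-2u/3)$.*

**Proof.** Put $d=\ell-2u/3$ and $x=ud$. We may assume $x>0$. From $w\le\sqrt{20u/3}$ and $\sqrt u\le0.6+u/2.4$,

$$x\le1.2952u-0.4617u^2<0.91 .$$

If $w\ge2.65$, then $ur\ge3g(2.65)>2.58$, and $1-e^{-2.58}>0.92$. This settles that range.

Let $w<2.65$. Since $-\log(1-x)\le x/\sqrt{1-x}$, it suffices to prove

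$$d^2/r^2+\tfrac32d(\ell-d)\le1. \tag{A6}$$

If $\ell\le1.15$, put $\theta=d/\ell$. Since $r\ge\ell$ and $\ell^2\le4/3$, the left side is at most $\theta^2+2\theta(1-\theta)\le1$.

Otherwise, maximizing over $d$ shows that (A6) follows from

$$\tfrac9{16}\ell^2+r^{-2}\le\tfrac32 .$$

By (A4), this holds when $25\eta^2-14\eta+1\le0$, where $\eta=\ell-1$. That covers $0.15\le\eta\le0.475$, and hence all remaining $w\le2.49$. For $2.49\le w\le2.65$, it follows from $r\ge r(2.49)>2.2$ and $\ell<1.505$. $\square$

**Lemma A6.** *We have*

$$\frac{20}\kappa\int_0^\infty\frac{|\psi_1(\xi)|}{\xi^2}\,d\xi\le0.101. \tag{A7}$$

*For $1.04\le t\le1.1$,*

$$-\frac{20}\kappa\int_0^\infty\cos(t\xi)\frac{\psi_1(\xi)}{\xi^2}\,d\xi\le0.012+0.0216\,t^4. \tag{A8}$$

**Proof.** *Step 1: a pointwise bound.* Fix $\xi>\pi/a\ge\pi$. Put $y_i=a_i^2\xi^2$ and $\mathcal B=\{i:y_i>\pi^2\}$, which is nonempty. The factors of $\psi$ outside $\mathcal B$ lie in $[0,e^{-y_i/6}]$. Hence

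$$|\psi_1(\xi)|\le\Pi\prod_{i\in\mathcal B}|\sin\sqrt{y_i}|,\qquad \Pi=e^{-\xi^2/2}\prod_{i\in\mathcal B}e^{y_i/6}y_i^{-1/2}. \tag{A9}$$

We claim that

$$\Pi\le3.33\,\kappa\xi^{-3},\qquad\text{and}\qquad\Pi\le3\kappa\xi^{-3}\ \text{ if }\xi\ge3.3. \tag{A10}$$

Let $\Theta=\sum_{\mathcal B}y_i$ and $y=\sum_{\mathcal B}y_i^2/\Theta$. Then $\pi^2\le y\le\xi^2$, $y\le\Theta\le3\xi^2$ and $\kappa\ge\Theta y/(9\xi^4)$. The function $\omega(y)=1/6-(\log y)/(2y)$ is concave for $y\ge\pi^2$. By Jensen's inequality,

$$\frac{\Pi\,\xi^3}{3\kappa}\le\frac{3\xi^7}{\Theta y}\exp\{-\xi^2/2+\Theta\,\omega(y)\}.$$

The right side is log-convex in $\Theta$, so it suffices to check the two endpoints.

At $\Theta=3\xi^2$ it equals $\nu^{5/2}y^{-3(\nu-1)/2}\le1$, where $\nu=\xi^2/y\ge1$. At $\Theta=y$ it is log-convex in $y$, and hence at most

$$\max\big\{3\xi^2e^{-\xi^2/3},\ 3\pi^{-5}e^{\pi^2/6}\xi^7e^{-\xi^2/2}\big\}.$$

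Both functions decrease for $\xi\ge\pi$. They are below $1.11$ at $\pi$ and below $0.94$ at $3.3$. This proves (A10).

*Step 2: proof of (A7).* Each sine in (A9) is at most $\min\{1,\xi-\pi\}$ in absolute value. The left side of (A7) is therefore at most

$$66.6\int_\pi^\infty\min\{1,\xi-\pi\}\,\xi^{-5}d\xi=5.55\{\pi^{-3}-(\pi+1)^{-3}\}<0.101 .$$

*Step 3: proof of (A8).* Put $\xi_1=3\pi/(2t)$, so that $4.28<\xi_1<\pi+1.39$.

Since $\xi^{-5}$ is convex and decreases to zero, $\int_{\xi_1}^\infty\cos\{2t(\xi-\xi_1)\}\xi^{-5}d\xi\ge0$. Thus $\int_{\xi_1}^\infty\cos^2(t\xi)\xi^{-5}d\xi\le\xi_1^{-4}/8$. By (A10) and the Cauchy–Schwarz inequality, the range $\xi\ge\xi_1$ contributes at most

$$15\,\xi_1^{-4}/\sqrt2<0.0216\,t^4 .$$

On $[\pi,\xi_1]$ we have $0\le-\cos(t\xi)\le1.04(\pi+1.39-\xi)$. Every factor of $\psi$ indexed by $\mathcal B$ is negative there, so only even $|\mathcal B|$ can contribute positively.

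Suppose that $|\mathcal B|=2$. Then $\kappa\ge2y_1y_2/(9\xi^4)$. Since $e^{y/6}y^{-3/2}$ increases for $y\ge9$, (A9) gives

$$\frac{20\,\psi_1(\xi)}{\kappa\xi^2}\le90(\xi-\pi)^2e^{-\xi^2/6}\xi^{-4}\le0.1784\,(\xi-\pi)^2e^{-2.3(\xi-\pi)} .$$

The last step uses $\xi/3+4/\xi>2.3$. The contribution is at most

$$1.04\times0.1784\int_0^{1.39}(1.39-x)x^2e^{-2.3x}\,dx<0.0105,$$

because the integral is below $0.0565$.

Suppose that $|\mathcal B|\ge4$. Any four of the $\sqrt{y_i}$ have sum at most $2\sqrt3\,\xi$. Hence $\xi>\xi_2=2\pi/\sqrt3$. By the inequality of means, the product of sines is at most $\frac9{16}(\xi-\xi_2)^4$. Since $\pi+1.39-\xi_2<0.904$, (A10) bounds this contribution by

$$60\,\xi_2^{-5}\times1.04\times\frac9{16}\times\frac{0.904^6}{30}<0.0011 .$$

Adding the three contributions proves (A8). $\square$

**Lemma A7.** *(a) We have $L_S(0.7)\le L_Z(0.7)+0.023\kappa$.*

*(b) For each $t\in[1.04,1.9]$ there is $\mu$ with $\kappa\le\mu\le\min\{1/3,1.18\kappa\}$ such that*

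$$L_S(t)-L_Z(t)\le-\frac\mu{20\pi}\,(c_1-c_2\mu-c_3)$$

*for every row of Table A1 that contains $t$.*

**Table A1.** Constants in Lemma A7.

| $t$ | $c_1$ | $c_2$ | $c_3$ |
|---|---|---|---|
| $[1.04,1.06]$ | 0.0595 | 0.1006 | 0.044 |
| $1.06$ | 0.0883 | 0.0924 | 0.044 |
| $[1.06,1.1]$ | 0.0883 | 0.0924 | 0.050 |
| $[1.1,1.2]$ | 0.1437 | 0.0750 | 0.113 |
| $[1.2,1.6]$ | 0.2684 | 0.0270 | 0.206 |
| $[1.6,1.9]$ | 0.5370 | 0 | 0.350 |

**Proof.** For (a), use $\cos x\le(1+\cos x)^2/4=(3+4\cos x+\cos2x)/8$. Equations (A3), (A5) and (A7) give

$$\frac{L_S(0.7)-L_Z(0.7)}\kappa\le\frac{3\phi(0)+2.04\,\phi(0.7)-0.96\,\phi(1.4)}{80}+\frac{0.101}{20\pi}<0.023 .$$

For (b), put $\xi_0=\pi/(2t)<1.5104$ and $\xi_1=3\xi_0$.

*Step 1: a comparison that changes sign at $\xi_0$.* For $\mu\in[\kappa,\alpha_1]$, write $w=\mu\xi^2$ and $u=\mu\xi^4/20$. Note that $u\ge3w^2/20$. For $\xi<\pi/a$,

$$\sum_ig(\alpha_i\xi^2)-u\,r(w)=\frac{\xi^4}{20}\sum_{j\ge0}r_j\Big(\sum_i\alpha_i^{j+2}-\mu^{j+1}\Big)\xi^{2j}. \tag{A11}$$

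The power means $(\sum_i\alpha_i^{j+2})^{1/(j+1)}$ are nondecreasing in $j$ and lie in $[\kappa,\alpha_1]$. We can therefore choose $\mu$ in that interval so that (A11) vanishes at $\xi_0$.

For some $j_0$, the coefficients are then nonpositive before $j_0$ and nonnegative from $j_0$ on. After division by $\xi^{2j_0+4}$, (A11) is nondecreasing. It is thus nonpositive for $\xi\le\xi_0$ and nonnegative for $\xi_0\le\xi<\pi/a$. Equality at $\xi_0$ also gives $\mu\le\kappa\,r(0.7605)<1.18\kappa$.

Define

$$Q(\xi)=\frac{1-e^{\xi^2/2}\psi_0(\xi)}{u},\qquad Q_0(\xi)=1+\frac{4\mu}{21}\xi^2-\frac\mu{30}\xi^4=\ell-\frac{2u}3,$$

where $\ell=1+4w/21$. For $\xi\ge\xi_0$ we have $Q\ge(1-e^{-ur(w)})/u$; beyond $\pi/a$ this holds because $\psi_0=0$. Lemma A5 and (A5) now give

$$0\le Q-Q_0\le1+\xi^4/90\qquad(\xi\ge\xi_0). \tag{A12}$$

For $\xi\le\xi_0$ we have $w\le0.7605$ and $u\le0.087$. The ratio $\{r(w)-\ell\}/w^2$ is increasing and is below $0.053$ at $0.7605$. Hence $r(w)-\ell\le0.354u$. Moreover,

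$$Q\le\frac{1-e^{-ur}}u\le r-1+\frac{1-e^{-u}}u\le r-\frac u2+\frac{u^2}6 .$$

It follows that

$$Q-Q_0\le0.54u\le0.009\,\xi^4\qquad(\xi\le\xi_0). \tag{A13}$$

*Step 2: integration.* By (A3),

$$\frac{20\pi}\mu\{L_S(t)-L_Z(t)\}=\int_0^\infty\cos(t\xi)\,\xi^2e^{-\xi^2/2}Q\,d\xi-\frac{20}\mu\int_0^\infty\cos(t\xi)\frac{\psi_1}{\xi^2}\,d\xi .$$

Differentiating the identity $\int_0^\infty\cos(t\xi)e^{-\xi^2/2}d\xi=\pi\phi(t)$ shows that $Q_0$ contributes

$$-\pi\phi(t)\{t^2-1-\mu P(t)\},\qquad P(t)=\frac{t^6}{30}-\frac{13t^4}{42}+\frac{5t^2}{14}+\frac1{14}.$$

We bound the contribution of $Q-Q_0$ on three ranges.

On $[0,\xi_0]$, use (A13), $\xi^2e^{-\xi^2/2}\le2/e$ and $\cos(t\xi)\le t(\xi_0-\xi)$. The contribution is at most $0.009\,\pi\xi_0^5/(30e)<0.003$.

On $[\xi_0,\xi_1]$, the contribution is nonpositive by (A12).

On $[\xi_1,\infty)$, it is at most

$$E(t)=\int_{\xi_1}^\infty\Big(\xi^2+\frac{\xi^6}{90}\Big)e^{-\xi^2/2}d\xi\le e^{-\xi_1^2/2}\Big(\frac{\xi_1^5}{90}+\frac{\xi_1^3}{18}+\frac{7\xi_1}6+\frac7{6\xi_1}\Big).$$

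The function $E$ is increasing. At $t=1.06,\,1.1,\,1.2,\,1.6,\,1.9$ it is below $0.0016$, $0.0027$, $0.0084$, $0.101$, $0.243$, respectively.

*Step 3: the table.* The function $\pi\phi(t)(t^2-1)$ increases up to $\sqrt3$ and then decreases. In each row, $c_1$ is below its values at both endpoints.

The functions $P$ and $\phi$ decrease on $[1.04,1.9]$. In each row, $c_2$ bounds $\pi\phi P_+$ at the left endpoint.

Finally, $c_3$ bounds, at the right endpoint, the sum of $0.003$, $E(t)$ and the estimate from Lemma A6, which applies because $\kappa\le\mu$. The first three rows use (A8), and the others use (A7). $\square$

### Appendix A.4. Proofs of Theorem 1 and Corollary 1

**Proof.** The central limit theorem and uniform integrability give $M_{T_N}\to M_Z$. The supremum in Theorem 1 is therefore at least $M$.

We prove $M_S\le M$ by induction on the number $N$ of terms. Lemma A2 covers $N\le2$. Let $N\ge3$, and use the notation $a,W,\sigma,V,B$ of Appendix A.2.

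If $a\ge0.8$, then $\sqrt3\,\sigma\le2a$, and direct integration gives

$$\varepsilon_a:=\Pr(V>a)=\frac{\sqrt{3-a^2}}{8a},\qquad L_V(a)=B(a).$$

For $\varepsilon_a\le\varepsilon\le1/2$ we have $0\le q_V(\varepsilon)\le a$. By (2) and Lemmas A2 and A3,

$$M_S(\varepsilon)\le M_V(\varepsilon)\le\max\{M_1(\varepsilon),M_2(\varepsilon)\}\qquad(a\ge0.8,\ \varepsilon_a\le\varepsilon\le1/2). \tag{A14}$$

*Step 1: if $a\le1$ and $\varepsilon\le\varepsilon_0$, then $M_S(\varepsilon)\le M_Z(\varepsilon)$.* Put $z=z_\varepsilon\ge1.04$. By (2), the inequality $L_S(z)\le L_Z(z)$ is sufficient.

Suppose that $z\ge1.9$. The induction hypothesis, (2) and Lemma 1 give $L_{W/\sigma}\le L_Z$ on $[1.08,\infty)$. Since $a+1.08\sigma<1.9$, conditioning on $U_1$ gives $L_S(z)\le H(a)$, where

$$H(b)=\mathbb E(bU+\sigma_bZ-z)_+,\qquad\sigma_b^2=1-b^2/3,$$

with $U$ and $Z$ independent. Let $f_b$ be the density of $\sigma_bZ$. Differentiation and integration by parts give

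$$H'(b)=\frac b6\,\mathbb E\{(1-3U^2)f_b(z-bU)\}.$$

For $b\le1$ we have $z-b\ge\sigma_b$, so $x\mapsto f_b(z-bx)$ is convex on $[-1,1]$. Its even part is nondecreasing in $|x|$. The variable $1-3U^2$ has mean zero and decreases in $|U|$. Thus $H'\le0$, and $H(a)\le H(0)=L_Z(z)$.

Suppose that $1.06\le z\le1.9$. Then Lemma A7(b) suffices, because $c_1-c_2/3-c_3>0$ in the last four rows.

Suppose that $1.04\le z\le1.06$ and $\kappa\le0.1$. Then $\mu\le0.118$, and the first row suffices.

It remains to treat $1.04\le z\le1.06$ with $\kappa>0.1$. Here we use (2) at $t=1.06$. Since $0.1\le\mu\le1/3$, the second row gives

$$L_S(1.06)-L_Z(1.06)\le-\frac{\mu(0.0443-0.0924\mu)}{20\pi}<-5.5\times10^{-5}.$$

Taylor's formula at $z$ gives

$$1.06\,\varepsilon+L_Z(1.06)-M_Z(\varepsilon)\le\tfrac12\phi(1.04)(0.02)^2<4.7\times10^{-5}.$$

Adding the two inequalities completes this step.

*Step 2: if $a>1$ and $\varepsilon\le\min\{\varepsilon_0,\varepsilon_a\}$, then $M_S(\varepsilon)\le M_Z(\varepsilon)$.* If $z_\varepsilon\ge a$, apply Lemmas A3 and A4.

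Otherwise $a>1.04$ and $\varepsilon>\bar\Phi(a)$. By (2) and Lemma A3, $M_S$ lies below the line $\Lambda(x)=ax+B(a)$. Lemma A4 gives $\Lambda\le M_Z$ at $x=\bar\Phi(a)$. Since $M_Z$ is concave, it suffices to verify $\Lambda\le M_Z$ at one point $x\ge\varepsilon$.

If $a\le1.13$, take $x=\varepsilon_0$. The expression $\Lambda(\varepsilon_0)=a(\varepsilon_0-1/24)+1/(8a)$ is convex in $a$. At both $a=1.04$ and $a=1.13$ it is below $0.2322<M_Z(\varepsilon_0)$.

If $a>1.13$, take $x=\varepsilon_a<0.146<\varepsilon_*$. Then $\Lambda(\varepsilon_a)=M_V(\varepsilon_a)\le M_Z(\varepsilon_a)$ by Lemmas A2 and 1.

Steps 1 and 2, together with (A14), prove $M_S\le M$ on $(0,\varepsilon_0]$.

*Step 3: the level $\varepsilon_1$.* If $a\ge0.8$, then $\varepsilon_a<0.241<\varepsilon_1$, and (A14) applies. If $a<0.8$, then $\kappa\le0.64/3$, and Lemma A7(a) gives

$$M_S(\varepsilon_1)\le0.7\varepsilon_1+L_Z(0.7)+0.023\kappa<0.3179<0.3184<M_1(\varepsilon_1).$$

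In both cases $M_S(\varepsilon_1)\le M_1(\varepsilon_1)=M_2(\varepsilon_1)$.

*Step 4: the interval $[\varepsilon_0,\varepsilon_1]$.* If $a>1$ and $\varepsilon_a\le\varepsilon_0$, use (A14). Otherwise, Steps 1 and 2 and (A1) give $M_S(\varepsilon_0)<M_2(\varepsilon_0)$. The first phase in Lemma A1 has then ended before $\varepsilon_0$. Hence $M_S-M_2$ attains its maximum over $[\varepsilon_0,\varepsilon_1]$ at an endpoint, and both endpoint values are nonpositive.

*Step 5: the interval $[\varepsilon_1,1/2]$.* Gauss's inequality gives $q_S(\varepsilon)\le\sqrt3(1-2\varepsilon)=M_1'(\varepsilon)$ for $1/6\le\varepsilon\le1/2$. Integrating from $\varepsilon_1$ and using Step 3 gives $M_S\le M_1$.

This completes the induction and proves Theorem 1. Corollary 1 follows from the second identity in (2) and Lemma 1. $\square$

### Appendix A.5. Proof of Theorem 2

**Proof.** The reduction is the usual duality argument, used for random signs in [8]. Put $J=I(Y\in G_k)$ and $b_j=\sqrt3\,\mathbb E(U_jJ)$. By (1),

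$$\sum_jv_{jk}=\frac{(n+1)\|b\|^2}{p_k(1-p_k)}.$$

Replacing $J$ by $1-J$ changes only the sign of $b$. We may therefore assume that $\mathbb EJ=\varepsilon\le1/2$, and also that $b\ne0$.

The sum $S=\sqrt3\sum_jb_jU_j/\|b\|$ has the law of a member of $\mathcal S$. For every $t$,

$$\|b\|=\mathbb E(SJ)\le\varepsilon t+\mathbb E(S-t)_+ .$$

Minimizing over $t$ and applying Theorem 1 gives $\|b\|\le M(\varepsilon)$, which is (3).

For the top slice of $U_1+\dots+U_N$, symmetry gives $b_1=\dots=b_N$, and the remaining coordinates vanish. Thus $\|b\|=\mathbb E(T_NJ)=M_{T_N}(\varepsilon)$. The equality statements follow from Lemma 1 and $M_{T_N}\to M_Z$. $\square$

### Appendix A.6. Proof of Theorem 3

**Proof.** We first show that, for all large $n$ and all $x>0$,

$$\Pr\big\{|\hat v_{jk}^{1/2}-v_{jk}^{1/2}|>c(1+x)\big\}\le6e^{-x^2/2}, \tag{A15}$$

where $c$ depends only on the quantile levels.

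Let $D_X$ and $D_Y$ be the uniform errors of the empirical distribution functions of $X_j$ and $Y$. By the Dvoretzky–Kiefer–Wolfowitz inequality [18], each exceeds $x/\sqrt n$ with probability at most $2e^{-2x^2}$.

Each rank score differs from $2F_j(X_{ij})-1$ by at most $2D_X+2/n$. The sample and population slice indicators differ for at most $2nD_Y+O(1)$ observations. The sample proportion of the slice is $p_k+O(1/n)$.

By Hoeffding's inequality, the sample mean of $U_jI(Y\in G_k)$ is within $x/\sqrt n$ of its expectation, except with probability at most $2e^{-x^2/2}$. Substituting these bounds in (1) proves (A15).

For (i), Theorem 2 provides a nonrandom $j\in\mathcal A_k$ with

$$v_{jk}\le\frac{(n+1)C(p_k)}{|\mathcal A_k|}\le\frac{2(1+1/n)\log p}{1+\delta}.$$

Since $\rho_p\sim2\log p$, we have $\rho_p^{1/2}-v_{jk}^{1/2}\to\infty$. By (A15), this predictor is retained with probability tending to zero.

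For (ii), we have $s\to\infty$, and $s\le n\le p$ eventually. By symmetry and the limiting equality in Theorem 2, every active utility equals

$$\frac{(n+1)\{C(p_k)+o(1)\}}s=\frac{2+o(1)}{1-\delta}\log p .$$

By (A15) and a union bound, the probability of missing some active predictor is at most $6n\,p^{-c'}$ for a constant $c'>0$. This tends to zero because $\log n=o(\log p)$. $\square$
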